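\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\Bc}{\B_{\rm cont}}
\newcommand{\w}{\mathtt{w}}
\newcommand{\m}{\mathtt{m}}
\newcommand{\n}{\mathtt{n}}
\newcommand{\Lw}{\mathfrak{L}^{\w}}
\newcommand{\der}{\tfrac{d}{dt}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ev}{\mathsf{Ev}}
\newcommand{\Od}{\mathsf{Od}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
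\DeclareMathOperator{\df}{def}

\title{\bf Dissipative systems: uncontrollability, hidden states and embeddability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selvaraj, Belur and Abdulrazak proved that a linear differential behavior is dissipative if and only if its controllable part is, provided that the uncontrollable poles are unmixed and dissipation is strict at infinite frequency. We keep their setting, a constant nonsingular quadratic supply rate and quadratic storage functions of arbitrary sign, and drop both hypotheses. The equivalence survives, but the storage function may then have to depend on hidden (unobservable) states.

Our main result determines these states. For every behavior with a dissipative controllable part, we give a formula for a polynomial $\chi$ whose monic multiples are exactly the characteristic polynomials of the hidden dynamics that can support a storage function. Thus $\deg\chi$ is the least number of hidden states. It is also the least codimension of a sub-behavior with an observable storage function. Lossless channels and arbitrary Jordan blocks on the imaginary axis are allowed.

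We then prove that a behavior lies in a controllable dissipative superbehavior if and only if it has an observable storage function and, at each complex frequency, the number of independent exponential trajectories is at most the positive signature of the supply rate.
\end{abstract}

\section{Introduction}

A controllable linear system has a storage function exactly when a frequency domain inequality holds \cite{WT98}. For an uncontrollable system that inequality describes only the controllable part. Selvaraj, Belur and Abdulrazak \cite[Theorem 3.2]{SBA} showed that it still yields a storage function for the whole system under two hypotheses: no two uncontrollable poles sum to zero, and the controllable part is strictly dissipative at infinite frequency. Their storage function is observable from the external variables. They also showed that imaginary uncontrollable poles can rule out observable storage functions. Earlier, Willems \cite{Wil04} had exhibited a system whose storage function needs hidden variables.

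Related work concerns observable storage functions, or the matrix inequality of a fixed realization. This includes the single-input single-output theory of \c{C}aml{\i}bel, Willems and Belur \cite{CWB}, the strictly dissipative case of Pal and Belur \cite{PB}, Scherer's study of the nonstrict Riccati inequality \cite{Sch}, and Ferrante's positive real lemma \cite{Fer}. Hughes \cite{Hug} settled the case of passivity, where the storage function is nonnegative, without controllability or observability assumptions. There the choice of realization is immaterial. When the sign of the storage function is free, as in \cite{SBA} and here, the choice matters \cite{HB}. The works above do not determine which hidden dynamics are needed, or how many hidden states.

Theorem \ref{main} answers both questions for every behavior whose controllable part is dissipative, a condition which is also necessary. That some hidden states suffice follows quickly from the adjoint construction of \cite{Wil04}. The contribution is the exact count, mode by mode. The existence of an observable storage function is the special case in which the count is zero, and the theorem of \cite{SBA} is an instance of that case (Corollary \ref{cor}). The same analysis characterizes the other notion of dissipativity proposed in \cite{SBA}, embeddability in a controllable dissipative behavior (Theorem \ref{embed}).

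\section{Preliminaries}

This section fixes notation and states the published results that we use. Throughout, $\Sigma\in\R^{\w\times\w}$ is symmetric and nonsingular, with $\sigma_+$ positive and $\sigma_-$ negative eigenvalues. For a real rational matrix we write $A^\sim(\xi)=A(-\xi)^T$. ``Almost all'' means all but finitely many.

Let $\cO_\lambda$ be the ring of holomorphic germs at $\lambda\in\C$. The conjugate of a germ $r$ is the germ $\overline{r(\bar\xi)}$ at $\bar\lambda$. If a matrix $A$ over $\cO_\lambda$ has $k$ rows and generic rank $k$, put
\[
z_\lambda(A)=\dim_\C \cO_\lambda^k/A\cO_\lambda^\bullet .
\]
By the Smith form, this is the least order at $\lambda$ of the $k\times k$ minors of $A$. It is $0$ if $k=0$. A polynomial matrix is \emph{left prime} if it has full row rank at every $\lambda\in\C$.

\subsection{The behavioral approach}

We use the standard facts in \cite{PW}. A behavior $\B\in\Lw$ is the set of smooth solutions of $R(\der)w=0$, where $R\in\R^{g\times\w}[\xi]$ has rank $g$. It has $\m(\B)=\w-g$ inputs. Its uncontrollable poles are the $\lambda$ with $z_\lambda(R)>0$. Its controllable part is $\Bc=\im M(\der)$, where $M(\lambda)$ has full column rank for every $\lambda$ and $\im M(\lambda)=\ker R(\lambda)$ for almost all $\lambda$.

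A \emph{representation} of $\B$ is a linear differential behavior $\B_{\rm full}$ in variables $(w,\ell)$ whose projection on $w$ is $\B$. Its \emph{hidden behavior} is $\{\ell:(0,\ell)\in\B_{\rm full}\}$. The dimension of this space, possibly infinite, is the \emph{number of hidden states}. It is zero exactly when $\ell$ is observable from $w$. By unimodular row operations and the elimination theorem, $\B_{\rm full}=\ker\widehat R(\der)$ with
\begin{equation}\label{full}
\widehat R=\begin{bmatrix}R&0\\R'&T\end{bmatrix},\qquad T\text{ of full row rank}.
\end{equation}
The hidden behavior is $\ker T(\der)$. It is finite dimensional exactly when $T$ is square. Its characteristic polynomial, $\det T$ made monic, is then called the \emph{hidden polynomial}.

\subsection{Quadratic differential forms and dissipativity}

A matrix $\Phi(\zeta,\eta)=\sum\Phi_{ik}\zeta^i\eta^k=\Phi(\eta,\zeta)^T$ defines the quadratic differential form (QDF) $Q_\Phi(w)=\sum (w^{(i)})^T\Phi_{ik}w^{(k)}$. Differentiating $Q_\Phi$ multiplies $\Phi$ by $\zeta+\eta$.

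\begin{prop}\label{known}
\begin{enumerate}
\item {\rm\cite{WT98}} There is a QDF with $\der Q_\Psi(w)\le w^T\Sigma w$ on $\Bc$ if and only if $M^\sim\Sigma M\ge0$ on $j\R$. Equivalently,
\begin{equation}\label{freq}
v^*\Sigma v\ge0\quad\text{for all }v\in\ker R(j\omega),\text{ for almost all }\omega\in\R .
\end{equation}
\item {\rm\cite[Section 3]{WT98}} If $Q_\Phi\ge0$ on $\ker R(\der)$, there are real polynomial matrices $D,X$ with
\[
\Phi(\zeta,\eta)=D(\zeta)^TD(\eta)+X(\zeta,\eta)R(\eta)+R(\zeta)^TX(\eta,\zeta)^T .
\]
\item {\rm\cite{You}} A real rational matrix $A=A^\sim$ of rank $k$ that is nonnegative on $j\R$ equals $D^\sim D$, with $D$ real rational and having $k$ rows. If $A$ is polynomial, $D$ can be taken polynomial.
\end{enumerate}
\end{prop}

\subsection{States}

Choose inputs $u$ among the components of $w$ so that the transfer function is proper. Then $\B$ has input/state/output (i/s/o) representations
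\begin{equation}\label{iso}
\dot x=Ax+Bu,\qquad w=Cx+Du .
\end{equation}
Observable ones exist, and all of them have the same order $\n(\B)$. One of order $\n(\B)+k$ has $k$ hidden states.

\subsection{Indefinite linear algebra}\label{sign}

Put
\[
\Pi=R\Sigma^{-1}R^\sim,\qquad \rho=\rank\Pi ,
\]
and let $W\in\R^{(g-\rho)\times g}[\xi]$ be left prime with $W\Pi=0$. Fix $\omega_0\in\R$ and write $\omega=\omega_0+s$. Rellich's theorem \cite[Chapter II, \S6]{Kat} says that a Hermitian matrix depending analytically on a real parameter is locally diagonalized by an analytic unitary matrix. The eigenvalues of $\Pi(j\omega)$ that do not vanish identically therefore have the form
\begin{equation}\label{eig}
\epsilon_i s^{k_i}\phi_i(s)^2,\qquad \epsilon_i=\pm1,\quad k_i\ge0,\quad \phi_i(0)>0\qquad(1\le i\le\rho),
\end{equation}
with $\phi_i$ real analytic. The positive $k_i$ and their signs are the partial multiplicities and the sign characteristic at $\omega_0$; see \cite{GLR}. We attach three integers to $\omega_0$.
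\begin{itemize}
\item $\alpha(\omega_0)$ is the sum of the even $k_i$ with $\epsilon_i=+1$.
\item $\beta(\omega_0)=\sum_n\min(a_n,b_n)$. Here $a_1\ge a_2\ge\cdots$ are the odd $k_i$ with $\epsilon_i=+1$, and $b_1\ge b_2\ge\cdots$ are the odd $k_i$ with $\epsilon_i=-1$. Both lists are padded with zeros.
\item $d(\omega_0)$ is the order of vanishing, as $\omega\downarrow\omega_0$, of
\[
\det\big(|\Pi(j\omega)|+R(j\omega)R(j\omega)^*\big),\qquad |\Pi(j\omega)|:=\big(\Pi(j\omega)^2\big)^{1/2}.
\]
For small $s>0$ this determinant is positive and agrees with a function analytic at $s=0$.
\end{itemize}

\section{Dissipativity of uncontrollable behaviors}

We use the definition of \cite[Definition 3.1]{SBA}. It allows latent variables and puts no sign condition on the storage function.

\begin{definition}\label{defn}
A \emph{storage function} for a representation $\B_{\rm full}$ of $\B$ is a QDF with
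\[
\der Q_\Psi(w,\ell)\le w^T\Sigma w\quad\text{for all }(w,\ell)\in\B_{\rm full}.
\]
The behavior $\B$ is \emph{$\Sigma$-dissipative} if some representation has a storage function. A storage function is \emph{observable} if it can be written as a QDF in $w$ alone.
\end{definition}

Letting $Q_\Psi$ depend on $w$ as well as $\ell$ is harmless, since a copy of $w$ can be appended to $\ell$ without adding hidden states.

\subsection{Hidden states: main result}

For $\lambda\in\C$ define
\begin{equation}\label{nu}
\nu(\lambda)=\begin{cases}
z_\lambda(WR),&\lambda\notin j\R,\\[2pt]
\tfrac12\big(d(\omega)-\alpha(\omega)-\beta(\omega)\big),&\lambda=j\omega .
\end{cases}
\end{equation}

\begin{theorem}\label{main}
Let $\B\in\Lw$ and let $\Sigma$ be symmetric and nonsingular. Then $\B$ is $\Sigma$-dissipative in the sense of Definition \ref{defn} if and only if $\Bc$ is. Suppose that this is the case. Then each $\nu(\lambda)$ is an integer with $0\le\nu(\lambda)\le z_\lambda(R)$, the polynomial
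\[
\chi(\xi)=\prod_{\lambda\in\C}(\xi+\lambda)^{\nu(\lambda)}
\]
is real, and the following hold with $h=\deg\chi$.
\begin{enumerate}
\item A monic real polynomial is the hidden polynomial of some representation of $\B$ with a storage function if and only if it is divisible by $\chi$. In particular, the least number of hidden states is $h$.
\item The least codimension $\dim\B/\B_1$ of a sub-behavior $\B_1\subseteq\B$ with an observable storage function is $h$.
\item For every choice of inputs with proper transfer function, $\B$ has an i/s/o representation of order $\n(\B)+h$ with a storage function $x^TKx$. No i/s/o representation of lower order has a storage function.
\end{enumerate}
\end{theorem}

Thus $\nu(\lambda)$ of the uncontrollable poles at $\lambda$ obstruct an observable storage function. One can remove them from the behavior, or keep them and add the same number of hidden poles at $-\lambda$.

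\begin{remark}
Any QDF supply rate can be written as $|F_+(\der)w|^2-|F_-(\der)w|^2$. Apply the theorem to $\{(w,w,F_+(\der)w,F_-(\der)w):w\in\B\}$ with $\Sigma=\diag(I,-I,I,-I)$. This extends the equivalence and statements 1 and 2 to all such supply rates.
\end{remark}

The proof needs four lemmas. The first two relate hidden states to multipliers and to sub-behaviors. A \emph{multiplier} for $R$ is a real rational matrix $Y$ with
\begin{equation}\label{mult}
\Sigma-YR-(YR)^\sim\ge0\quad\text{at almost all points of }j\R .
\end{equation}
For such a $Y$, put $N_\lambda(Y)=\{r\in\cO_\lambda^g:Yr\in\cO_\lambda^{\w}\}$.

\begin{lemma}\label{lemmult}
\begin{enumerate}
\item If $R$ has a polynomial multiplier, then $\B$ has an observable storage function.
\item If the representation \eqref{full} has a storage function, then \eqref{freq} holds. If moreover $T$ is square, then $R$ has a multiplier $Y$ with $\dim\cO_\lambda^g/N_\lambda(Y)\le z_{-\lambda}(T)$ for every $\lambda$.
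\end{enumerate}
\end{lemma}

\begin{proof}
(1) Factor the left side of \eqref{mult} as $D^\sim D$, with $D$ polynomial. The matrix
\[
\Sigma-Y(-\zeta)R(\eta)-R(\zeta)^TY(-\eta)^T-D(\zeta)^TD(\eta)
\]
vanishes for $\zeta=-\eta$, so it equals $(\zeta+\eta)\Psi$ with $\Psi$ polynomial. On $\B$ we get $w^T\Sigma w-\der Q_\Psi(w)=|D(\der)w|^2$.

(2) If $T$ is not square, select a maximal nonsingular submatrix and set the other components of $\ell$ to zero. The result still represents $\B$ and has a storage function. So assume that $T$ is square. Apply Proposition \ref{known}(2) to $\diag(\Sigma,0)-(\zeta+\eta)\Psi$ and $\widehat R$, and set $(\zeta,\eta)=(-\xi,\xi)$. This gives polynomial matrices $D,X$ with
\[
\diag(\Sigma,0)=D^\sim D+X\widehat R+(X\widehat R)^\sim .
\]
Let $L=\left[\begin{smallmatrix}I\\-T^{-1}R'\end{smallmatrix}\right]$, so that $\widehat RL=\left[\begin{smallmatrix}R\\0\end{smallmatrix}\right]$. Multiplying by $L^\sim$ on the left and $L$ on the right gives \eqref{mult} with
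\[
Y=L^\sim X\begin{bmatrix}I\\0\end{bmatrix}=X_1-(R')^\sim(T^\sim)^{-1}X_2 ,
\]
where $X_1,X_2$ are polynomial. Restricting \eqref{mult} to $\ker R(j\omega)$ gives \eqref{freq}. Finally, $N_\lambda(Y)$ contains the kernel of $r\mapsto X_2r \bmod T^\sim\cO_\lambda^\bullet$. This kernel has codimension at most $z_\lambda(T^\sim)=z_{-\lambda}(T)$.
\end{proof}

The next proof combines the adjoint system from Willems' example \cite{Wil04} with the principle that storage functions are state functions \cite{TW97}. Every sub-behavior of $\B$ is $\B_1=\ker R_1(\der)$ with $R_1$ of full row rank and $R=FR_1$. The map $R_1(\der)$ identifies $\B/\B_1$ with $\ker F(\der)$. So the codimension is finite exactly when $F$ is square, and then equals $\deg\det F$.

\begin{lemma}\label{lemadj}
Let $R=FR_1$ with $F$ square, and let $\B_1=\ker R_1(\der)$ have an observable storage function. For every choice of inputs with proper transfer function, $\B$ has an i/s/o representation of order $\n(\B)+\deg\det F$ whose hidden polynomial is proportional to $\det F(-\xi)$ and which has a quadratic state function as a storage function.
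\end{lemma}

\begin{proof}
Take \eqref{iso} observable. On $\B$ we can write $R_1(\der)w=Ex+E'(\der)u$ with $E$ constant. This signal lies in the autonomous behavior $\ker F(\der)$, so it vanishes on trajectories with zero past. Hence $E(\xi I-A)^{-1}B+E'(\xi)=0$, that is, $E'=0$ and $EA^kB=0$ for all $k$.

The unobservable subspace of $(E,A)$ is therefore $A$-invariant and contains $\im B$. Choose coordinates $x=(x_1,x_2)$ in which it is $\{x_2=0\}$. Then $\dot x_2=A_2x_2$, and $\B_1$ consists of the trajectories with $x_2=0$. Also $x_2$ is an observable state for $\ker F(\der)$, so $\det(\xi I-A_2)$ is proportional to $\det F$.

On $\B_1$ the given storage function is a quadratic form $V$ in $x_1,u,\dots,u^{(k)}$ for some $k$. At any instant these variables and $u^{(k+1)}$ can take arbitrary values. The derivative $\dot V$ is affine in $u^{(k+1)}$ and is bounded above by a quantity independent of $u^{(k+1)}$. So $V$ does not depend on $u^{(k)}$. Repeating the argument gives $V=x_1^TK_1x_1$.

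Along $\B$, the expression $w^T\Sigma w-\der(x_1^TK_1x_1)$ is a quadratic form in $(x_1,x_2,u)$ that is nonnegative when $x_2=0$. Write it as $\Delta(x_1,u)+2x_2^T(L_1x+L_2u)$ with $\Delta\ge0$, and adjoin the state equation
\[
\dot z=-A_2^Tz+L_1x+L_2u .
\]
The manifest behavior is unchanged, and
\[
w^T\Sigma w-\der\big(x_1^TK_1x_1+2x_2^Tz\big)=\Delta(x_1,u)\ge0 .
\]
The hidden behavior is given by $x=0$, $\dot z=-A_2^Tz$.
\end{proof}

The other two lemmas identify $\nu(\lambda)$ as the value of a local minimization problem. For $r\in\C^g$ put
\[
q_\omega(r)=\inf\{v^*\Sigma v: R(j\omega)v=r\}.
\]

\begin{lemma}\label{lemq}
Assume \eqref{freq}. The following hold for almost all $\omega$.
\begin{enumerate}
\item If $r=\Pi(j\omega)p$, then $q_\omega(r)=p^*\Pi(j\omega)p$. If $r\notin\im\Pi(j\omega)$, then $q_\omega(r)=-\infty$.
\item $\Pi(j\omega)$ has exactly $\kappa:=g-\sigma_-=\sigma_+-\m(\B)$ positive eigenvalues. Its nullity equals that of $(M^\sim\Sigma M)(j\omega)$.
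\end{enumerate}
\end{lemma}

\begin{proof}
We omit the argument $j\omega$, and assume that $R$ has full row rank and that $\ker R=\im M$ is $\Sigma$-nonnegative.

(1) The solutions of $Rv=\Pi p$ are $v=\Sigma^{-1}R^*p+v_0$ with $v_0\in\ker R$. For these, $v^*\Sigma v=p^*\Pi p+v_0^*\Sigma v_0$. If $r\notin\im\Pi$, choose $p\in\ker\Pi$ with $p^*r\ne0$. Then $v_0=\Sigma^{-1}R^*p$ lies in $\ker R$, has $v_0^*\Sigma v_0=0$, and satisfies $v_0^*\Sigma v=p^*r\neq0$ whenever $Rv=r$. Adding multiples of $v_0$ to $v$ drives $v^*\Sigma v$ to $-\infty$.

(2) The $\Sigma$-orthogonal complement of $\mathcal K=\ker R$ is $\mathcal K^\perp=\im\Sigma^{-1}R^*$, with Gram matrix $\Pi$. Both nullities equal the dimension $n_0$ of the neutral subspace $\mathcal K_0=\mathcal K\cap\mathcal K^\perp$. The space $\mathcal K_0^\perp/\mathcal K_0=(\mathcal K/\mathcal K_0)\oplus(\mathcal K^\perp/\mathcal K_0)$ has negative index $\sigma_--n_0$, and its first summand is positive. So $\Pi$ has $\sigma_--n_0$ negative eigenvalues and $g-\sigma_-$ positive ones.
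\end{proof}

Put $\cR_\lambda=R\cO_\lambda^{\w}$ and $P_\lambda=\{r\in\cO_\lambda^g:Wr=0\}$. The \emph{defect} of a submodule $G=\Gamma\cO_\lambda^\bullet\subseteq P_\lambda$ is
\[
\df G=\dim_\C\cO_\lambda^g/(G+\cR_\lambda)\ \le\ z_\lambda(R).
\]
If $\lambda\notin j\R$, every such $G$ is called \emph{admissible}. If $\lambda=j\omega_0$, we call $G$ admissible if there is a constant $c$ with
\[
q_\omega\big(\Gamma(j\omega)u\big)\ge-c|u|^2\quad\text{for all vectors $u$ and all real $\omega\ne\omega_0$ near $\omega_0$.}
\]
This does not depend on the choice of the generator matrix $\Gamma$.

\begin{lemma}\label{local}
Assume \eqref{freq}. For every $\lambda$, the least defect of an admissible submodule is $\nu(\lambda)$. Minimizers $G_\lambda$ can be chosen so that $G_\lambda$ has finite codimension in $P_\lambda$, $G_\lambda=P_\lambda$ for almost all $\lambda$, and $G_{\bar\lambda}$ is the conjugate of $G_\lambda$.
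\end{lemma}

\begin{proof}
If $\lambda\notin j\R$, then $P_\lambda$ is a minimizer. Since $W$ maps $\cO_\lambda^g$ onto $\cO_\lambda^{g-\rho}$ with kernel $P_\lambda$, its defect is $z_\lambda(WR)$.

Let $\lambda=j\omega_0$. We use the variable $s$, where $\xi=j(\omega_0+s)$, and drop the subscript $\lambda$. For a germ $A$, we write $A^*$ for the germ that equals the conjugate transpose of $A$ at real values of the variable.

\medskip\noindent\emph{Step 1: normalization.}
Suppose that $S$ is invertible over $\cO$ and that
\begin{equation}\label{normal}
S\Pi S^*=\diag(\epsilon_1s^{k_1},\dots,\epsilon_\rho s^{k_\rho},0).
\end{equation}
Replacing $R,\Pi,G$ by $SR,S\Pi S^*,SG$ preserves defects and admissibility. After this replacement $P=\cO^\rho\oplus0$, and Lemma \ref{lemq} gives, for small real $s\ne0$,
\begin{equation}\label{qdiag}
q_{\omega_0+s}(r)=\sum_{i\le\rho}\epsilon_is^{-k_i}|r_i|^2\qquad(r\in\C^\rho\oplus0).
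\end{equation}
Form $\alpha,\beta$ from the data in \eqref{normal}, and let $d$ be the order at $0$ of $\det(\diag(s^{k_i},0)+RR^*)$. For any such $S$, we show that the least defect is $(d-\alpha-\beta)/2$. Rellich's unitary diagonalization, followed by scaling with the $\phi_i^{-1}$ of \eqref{eig}, provides an $S$ for which $d,\alpha,\beta$ are the integers of Subsection \ref{sign}. The least defect will therefore be $\nu(\lambda)$.

Divide $\{1,\dots,\rho\}$ into $\Ev_\pm$ and $\Od_\pm$ according to the parity of $k_i$ and the sign $\epsilon_i$. Lemma \ref{lemq}(2), applied for $s>0$ and for $s<0$, gives
\begin{equation}\label{count}
\#\Ev_++\#\Od_+=\kappa=\#\Ev_++\#\Od_- .
\end{equation}
Hence we can pair $\Od_+$ with $\Od_-$, taking both in order of decreasing exponent.

\medskip\noindent\emph{Step 2: a square root of the variable.}
Put $s=\tau^2$ and let $\widetilde\cO=\cO\oplus\tau\cO$ be the ring of germs in $\tau$. For a submodule $G\subseteq\cO^g$ write $\widetilde G=G\oplus\tau G$. This operation doubles codimensions. For $r\in\widetilde P$ put $y_i(r)=\tau^{-k_i}r_i$, and define
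\[
\cH=\{r\in\widetilde P: y(r)\text{ is holomorphic}\}.
\]
The module $\cH+\widetilde\cR$ is generated by the columns of $A=[\,\diag(\tau^{k_i},0)\ \ R\,]$. The function $\det AA^*$ has order $2d$ in $\tau$. By the Cauchy--Binet formula, the least order of a maximal minor of $A$ is $d$. So $\cH+\widetilde\cR$ has codimension $d$, and every $G\subseteq P$ satisfies
\begin{equation}\label{chain}
2\df G\ \ge\ \dim\frac{\widetilde\cO^g}{\widetilde G+\cH+\widetilde\cR}
\ =\ d-\dim\frac{\widetilde G}{\widetilde G\cap(\cH+\widetilde\cR)}
\ \ge\ d-\dim\frac{\widetilde G}{\widetilde G\cap\cH}.
\end{equation}
Equality holds throughout if
\begin{equation}\label{two}
\text{(a)}\quad \widetilde G\cap(\cH+\widetilde\cR)\subseteq\cH,
\qquad\qquad
\text{(b)}\quad \cH\subseteq\widetilde G+\widetilde\cR .
\end{equation}

\medskip\noindent\emph{Step 3: the lower bound.}
Let $G$ be admissible and let $r\in\widetilde G$. The variable $s$ is real both for real and for imaginary $\tau$. By \eqref{qdiag}, the sums
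\[
\sum\epsilon_i|y_i(r)|^2\quad(\tau\text{ real}),\qquad
\sum(-1)^{k_i}\epsilon_i|y_i(r)|^2\quad(\tau\text{ imaginary})
\]
are bounded below as $\tau\to0$. If $y_i(r)$ is holomorphic for all $i\in\Ev_+\cup\Od_+$, the first sum shows that no component has a pole, so $r\in\cH$. The second sum gives the same conclusion with $\Od_-$ in place of $\Od_+$.

Regard $\widetilde G/(\widetilde G\cap\cH)$ as a submodule of $\bigoplus_i\widetilde\cO/(\tau^{k_i})$ and project it on the coordinates in $\Ev_+$. The image has dimension at most $\alpha$. By the preceding paragraph, the kernel embeds both in $\bigoplus_n\widetilde\cO/(\tau^{a_n})$ and in $\bigoplus_n\widetilde\cO/(\tau^{b_n})$. Restricting a nilpotent map to an invariant subspace cannot increase the size of its $n$th largest Jordan block. The kernel therefore has dimension at most $\sum_n\min(a_n,b_n)=\beta$. Now \eqref{chain} gives $2\df G\ge d-\alpha-\beta$.

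\medskip\noindent\emph{Step 4: attaining the bound.}
We combine odd blocks of opposite signs, as in the construction of invariant neutral subspaces in \cite{GLR}. Let $e_i$ be the unit vectors and let $\theta\in\C$, $|\theta|=1$. For each pair $(i,i')\in\Od_+\times\Od_-$ from Step 1, put
\[
m=\min(k_i,k_{i'}),\qquad f^\pm=\theta s^{(k_i-m)/2}e_i\pm s^{(k_{i'}-m)/2}e_{i'} .
\]
Let $G=\Gamma\cO^\rho$, where the columns of $\Gamma$ are the generators in the table below. Their Gram matrix $Q$ for the form \eqref{qdiag} is block diagonal.
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
\text{index}&\text{generators}&\text{block of }Q&\text{images under }y\\\hline
i\in\Ev_+&e_i&s^{-k_i}&\tau^{-k_i}e_i\\
i\in\Ev_-&s^{k_i/2}e_i&-1&e_i\\
(i,i')&f^+,\ \ s^mf^-&\left[\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right]&
\tau^{-m}(\theta e_i+e_{i'}),\ \ \tau^{m}(\theta e_i-e_{i'})
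\end{array}
\end{equation}
The matrix $Q$ is bounded below for real $s\ne0$, so $G$ is admissible. Also $Q^{-1}$ is holomorphic and $\Pi=\Gamma Q^{-1}\Gamma^*$. The constant vectors in the last column form a basis of $\C^\rho$, so $\dim\widetilde G/(\widetilde G\cap\cH)=\alpha+\beta$. It remains to prove \eqref{two} for a suitable $\theta$.

Let $V\subseteq\C^\rho$ be the space of residues of $y(r)$, where $r$ ranges over those elements of $\widetilde\cR\cap\widetilde P$ for which $y(r)$ has at most a simple pole. This space does not depend on $\theta$. Such an $r$ equals $Rv$ with $v$ holomorphic. For real $\tau$, the definition of $q$ gives $\sum\epsilon_i|y_i(r)|^2\le v^*\Sigma v$. Hence
\begin{equation}\label{neg}
\sum\epsilon_i|\eta_i|^2\le0\qquad(\eta\in V).
\end{equation}
Order the coordinates as $(\Ev_+,\Ev_-,\Od_+,\Od_-)$, with paired indices in corresponding positions. By \eqref{neg}, $V$ contains no nonzero vector $(0,0,u',0)$. Its vectors of the form $(0,0,u',u)$ thus form the graph of a linear map $u\mapsto u'$, defined on a subspace. Eigenvectors for distinct eigenvalues are independent, so this map has finitely many eigenvalues. Choose $\theta$ different from all of them.

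Suppose that (a) fails for some $r$. After multiplying $r$ by a power of $\tau$, we may assume that $y(r)$ has a simple pole, with residue $\eta\ne0$. Since $r\in\cH+\widetilde\cR$ and $r\in\widetilde P$, we have $\eta\in V$. Since $r\in\widetilde G$, table \eqref{table} gives $\eta=(\eta_+,0,\theta u,u)$. By \eqref{neg}, $\eta_+=0$. Then $u\ne0$ and $\theta$ is an eigenvalue, a contradiction. This proves (a).

For (b), write $\widetilde G+\widetilde\cR=L\widetilde\cO^g$ with $L$ square and $\det L\not\equiv0$. Let $p^*$ be a row of $L^{-1}$. Then $\Gamma^*p$ and $R^*p$ are holomorphic, so
\[
\Pi p=\Gamma Q^{-1}(\Gamma^*p)=R\Sigma^{-1}(R^*p)\in\widetilde G\cap\widetilde\cR .
\]
By (a), $\Pi p\in\cH$. This says that $\tau^{k_i}p_i$ is holomorphic for all $i\le\rho$, so $p^*\cH\subseteq\widetilde\cO$. As this holds for every row, $L^{-1}\cH\subseteq\widetilde\cO^g$, which is (b). Thus $2\df G=d-\alpha-\beta$.

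The module $G$ has finite codimension in $P$. If $\rank\Pi(\lambda)=\rho$, then all $k_i$ vanish and $G=P$.

\medskip\noindent\emph{Step 5: conjugation.}
Since $R$ and $\Sigma$ are real, conjugation preserves defects and admissibility. For $\omega_0<0$ we take the conjugate of the minimizer at $-\omega_0$. For $\omega_0=0$ we make a special choice of $S$.

Write $\Pi=\xi^k(\Pi_k+O(\xi))$ with $\Pi_k\ne0$; there is nothing to do if $\Pi=0$. The matrix $\Pi_k$ is real and $\Pi_k^T=(-1)^k\Pi_k$. A constant real congruence makes its leading block $J$ equal to $\pm1$ if $k$ is even, and to $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ if $k$ is odd. The corresponding block of $\Pi$ is $\Pi_{11}=\xi^k(I+X)J$, where $X(0)=0$ and $XJ=JX^\sim$. Since $\Pi_{21}\Pi_{11}^{-1}$ is holomorphic, a real holomorphic congruence splits off this block. The real power series $S_1=(I+X)^{-1/2}$ satisfies $JS_1^\sim=S_1J$, so $S_1\Pi_{11}S_1^\sim=\xi^kJ$. By induction, $\Pi$ is congruent over the real germs to a direct sum of blocks $\xi^kJ$ and a zero block.

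Now $\xi^kJ=s^k(j^kJ)$. For odd $k$, a constant unitary congruence takes $j^kJ$ to $\diag(1,-1)$. This gives \eqref{normal}, and we pair the two indices of each odd block. The vectors $f^\pm$ are then constant and neutral. In the real coordinates of the block they become vectors $b\in\C^2$ with $b^*Jb=\bar b_1b_2-\bar b_2b_1=0$, and such vectors are multiples of real vectors. So in the original coordinates every generator in \eqref{table} is a constant multiple of a real germ. Hence $G_0$ is its own conjugate.
\end{proof}

\section{Proof of the main result: Theorem \ref{main}}

By Proposition \ref{known}(1), and by Lemma \ref{lemmult}(2) applied to $\Bc$, dissipativity of $\Bc$ is equivalent to \eqref{freq}.

\medskip\noindent{\bf Only if part.}
If $\B$ is $\Sigma$-dissipative, then \eqref{freq} holds by Lemma \ref{lemmult}(2).

\medskip\noindent{\bf If part.}
Assume \eqref{freq}. Lemma \ref{local} shows that $\nu(\lambda)$ is an integer between $0$ and $z_\lambda(R)$ and that $\nu(\bar\lambda)=\nu(\lambda)$. So $\chi$ is a real polynomial. With the minimizers $G_\lambda$ of that lemma, put
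\[
\mathcal G=\{r\in\C^g[\xi]: r\in G_\lambda\text{ for every }\lambda\}.
\]
This module is closed under conjugation, so it is generated by the columns of a real polynomial matrix $\Gamma$.

We claim that $\Gamma\cO_\lambda^\bullet=G_\lambda$ for each $\lambda$. Since $W$ is left prime, there is a polynomial matrix $B_0$ with $P_\mu=B_0\cO_\mu^\rho$ for all $\mu$. Choose a finite set $\Lambda$ containing $\lambda$ and all $\mu$ with $G_\mu\ne P_\mu$. Choose $k$ with $(\xi-\mu)^kP_\mu\subseteq G_\mu$ for $\mu\in\Lambda$. The columns of $\prod_{\mu\in\Lambda}(\xi-\mu)^kB_0$ lie in $\mathcal G$ and generate $(\xi-\lambda)^kP_\lambda$. Given $B_0u\in G_\lambda$, take a polynomial vector $u'$ that agrees with $u$ modulo $(\xi-\lambda)^k$ and vanishes to order $k$ at the other points of $\Lambda$. Then $B_0u'\in\mathcal G$ and $B_0(u-u')\in(\xi-\lambda)^kP_\lambda$. This proves the claim.

Let $F$ be a greatest common left divisor of $R$ and $\Gamma$. It is square and nonsingular, and there are real polynomial matrices $R_1,H,H'$ with
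\[
R=FR_1,\qquad F=RH+\Gamma H' .
\]
Thus $F\cO_\lambda^g=G_\lambda+\cR_\lambda$ and $z_\lambda(F)=\nu(\lambda)$. So $\det F(-\xi)$ is proportional to $\chi$.

We now find a polynomial multiplier for $R_1$. By Lemma \ref{lemq}, the form $u\mapsto q_\omega((\Gamma H')(j\omega)u)$ is given, for almost all $\omega$, by a rational Hermitian matrix. By admissibility it is bounded below near every real point, and it grows at most polynomially at infinity. Hence it is at least $-p(j\omega)|u|^2$, where $p=c(1-\xi^2)^N$ with $c$ and $N$ large. Since
\[
R(I-HR_1)=(F-RH)R_1=\Gamma H'R_1 ,
\]
the definition of $q_\omega$ gives
\[
(I-HR_1)^\sim\Sigma(I-HR_1)+pR_1^\sim R_1\ge0\quad\text{on }j\R .
\]
The left side equals $\Sigma-Y_1R_1-(Y_1R_1)^\sim$ for
\[
Y_1=\Sigma H-\tfrac12R_1^\sim(H^\sim\Sigma H+pI).
\]
By Lemma \ref{lemmult}(1), $\B_1=\ker R_1(\der)$ has an observable storage function. Its codimension in $\B$ is $h$. By Lemma \ref{lemadj}, $\B$ is $\Sigma$-dissipative, with an i/s/o representation of order $\n(\B)+h$, hidden polynomial $\chi$ and storage function $x^TKx$. To obtain a monic multiple $\chi\chi_1$, add a latent variable satisfying $\chi_1(\der)\ell_1=0$ and leave the storage function unchanged.

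\medskip\noindent{\bf Minimality.}
Let \eqref{full}, with $T$ square, have a storage function. Take $Y$ from Lemma \ref{lemmult}(2) and put $Z=I-R\Sigma^{-1}Y$. Evaluate these matrices at $j\omega$ and let $r\in\C^g$. Every solution of $Rv'=Zr$ has the form $v'=v-\Sigma^{-1}Yr$ with $Rv=r$, and
\[
v'^*\Sigma v'=v^*(\Sigma-YR-R^*Y^*)v+(Yr)^*\Sigma^{-1}Yr .
\]
Therefore, for almost all $\omega$,
\begin{equation}\label{qZ}
q_\omega(Zr)\ge(Yr)^*\Sigma^{-1}Yr\qquad(r\in\C^g).
\end{equation}
In particular $q_\omega(Zr)>-\infty$, so $WZ=0$ by Lemma \ref{lemq}(1).

Fix $\lambda$ and put $G=ZN_\lambda(Y)$. Since $Yr$ is holomorphic for $r\in N_\lambda(Y)$, we have $G\subseteq P_\lambda$, and \eqref{qZ} shows that $G$ is admissible. The identity $r=Zr+R\Sigma^{-1}Yr$ gives $N_\lambda(Y)\subseteq G+\cR_\lambda$. Lemmas \ref{local} and \ref{lemmult}(2) now yield
\[
\nu(\lambda)\le\df G\le\dim\cO_\lambda^g/N_\lambda(Y)\le z_{-\lambda}(T).
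\]
So $\chi$ divides $\det T$. This completes statements 1 and 3.

Finally, let a sub-behavior of finite codimension $k$ have an observable storage function. Lemma \ref{lemadj} gives a storage function for $\B$ with $k$ hidden states, so $k\ge h$. This completes statement 2. \qed

\medskip
The formula simplifies in two familiar situations.

\begin{corollary}\label{cor}
Let $\Bc=\im M(\der)$ be $\Sigma$-dissipative. Then $\B$ has an observable storage function if and only if $\nu$ vanishes at every uncontrollable pole. Moreover:
\begin{enumerate}
\item If $\det M^\sim\Sigma M\not\equiv0$, then $\nu(\lambda)=0$ for $\lambda\notin j\R$. If in addition no uncontrollable pole is imaginary, there is a storage function $x^TKx$ with $x$ observable.
\item If $\m(\B)=\sigma_+$, then
\[
h=\sum_{\lambda\in j\R}z_\lambda(R)+\sum_{\lambda\notin j\R}z_\lambda(WR).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
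The first assertion is the case $h=0$. In (1), Lemma \ref{lemq}(2) gives $\rho=g$, so $W$ has no rows; the rest follows from $\nu(\lambda)\le z_\lambda(R)$. In (2), $\kappa=0$, so $\Pi\le0$ on $j\R$. Hence $\alpha=\beta=0$ and $0\le|\Pi|=-\Pi\le\|\Sigma^{-1}\|RR^*$. Thus $d(\omega)$ is the order of $\det RR^*$, which is $2z_{j\omega}(R)$.
\end{proof}

Strictness at infinite frequency implies $\det M^\sim\Sigma M\not\equiv0$. Unmixing excludes imaginary uncontrollable poles, because $R$ is real. So statement 1 contains \cite[Theorem 3.2]{SBA}, including the observability of the storage function.

\section{Examples}

In these examples $\Sigma=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$, so the supply rate is $2w_1^Tw_2$.

\begin{example}
Consider a one-port with $R=f\,[\,p_1\ \ -p_2\,]$, where $f\neq0$, the polynomials $p_1,p_2$ are coprime, and $\varphi=p_1p_2^\sim+p_2p_1^\sim\ge0$ on $j\R$. Here $\Pi=-ff^\sim\varphi$, and Corollary \ref{cor}(2) applies. If $\varphi\not\equiv0$, then $h$ is the number of imaginary roots of $f$, with multiplicity. If $\varphi\equiv0$, then $h=\deg f$.

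For instance, $p_1=p_2=1$ and $f=\xi^4-1$ give $\chi=\xi^2+1$. One hidden oscillator is necessary and sufficient. The mixed poles $\pm1$ need no hidden state.
\end{example}

\begin{example}
Let $F(\der)w_1=0$ with $F$ square and nonsingular, and let $w_2$ be free. This is the example of \cite{Wil04}. We have $R=[\,F\ \ 0\,]$, $\Pi=0$ and $W=I$, so $\chi$ is proportional to $\det F(-\xi)$. The whole adjoint of a minimal realization of $\ker F(\der)$ is therefore needed, even for an inequality.
\end{example}

\begin{example}
Let $w_1^{(k)}=0$ and $w_2^{(l)}=0$, with scalar variables and $k\ge l\ge1$. The eigenvalues of $\Pi(j\omega)$ are $\pm\omega^{k+l}$. At $\omega=0$ this gives $\alpha+\beta=k+l$, coming from $\alpha$ if $k+l$ is even and from $\beta$ if it is odd. Also
\[
|\Pi|+RR^*=|\omega|^{k+l}I+\diag(\omega^{2k},\omega^{2l}),
\]
so $d=k+3l$ and $h=l$. Of the $k+l$ uncontrollable poles, only $l$ need a hidden partner. The minimum is attained by adjoining $z^{(l)}=w_1$, with storage function $2\sum_{i<l}(-1)^iz^{(l-1-i)}w_2^{(i)}$.
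\end{example}

\section{Dissipative superbehaviors}

A second definition proposed in \cite{SBA} calls $\B$ dissipative if it lies in a controllable dissipative behavior. That paper shows that such an embedding constrains the number of inputs. The following theorem says that this constraint and the existence of an observable storage function are the only requirements.

\begin{theorem}\label{embed}
A behavior $\B=\ker R(\der)\in\Lw$ is contained in a controllable $\Sigma$-dissipative behavior if and only if $\B$ has an observable storage function and
\begin{equation}\label{geom}
\dim\ker R(\lambda)\le\sigma_+\quad\text{for all }\lambda\in\C .
\end{equation}
\end{theorem}

\begin{proof}
{\bf Only if part.} A controllable dissipative $\B^c=\ker R^c(\der)\supseteq\B$ has an observable storage function, which restricts to $\B$. Also $\ker R(\lambda)\subseteq\ker R^c(\lambda)$. The latter space has dimension $\m(\B^c)$, which is at most $\sigma_+$ by \eqref{freq} for $\B^c$.

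{\bf If part.} We may assume that $\B$ is uncontrollable. By Theorem \ref{main}, \eqref{freq} holds and $\nu\equiv0$. Condition \eqref{geom} says that $\im R(\lambda)$ has codimension at most $\kappa$.

We first factor $\Pi$. Write $\Sigma^{-1}=S_+S_+^T-S_-S_-^T$, where $S_\pm$ has $\sigma_\pm$ columns. An invertible real rational row transformation makes the first $\kappa=g-\sigma_-$ rows of $RS_-$ zero. The leading $\kappa\times\kappa$ block of the transformed $\Pi$ is then positive definite at almost all $j\omega$. By Lemma \ref{lemq}(2), its Schur complement is nonpositive, of rank $\rho-\kappa$. Factoring both by Proposition \ref{known}(3) gives
\[
\Pi=B_+B_+^\sim-B_-B_-^\sim ,
\]
where $B_+$ and $B_-$ are real rational with $\kappa$ and $\rho-\kappa$ columns. The matrix $[B_+\ B_-]$ has full column rank. By Lemma \ref{lemq}(1), for almost all $\omega$,
\begin{equation}\label{qB}
q_\omega(B_+u+B_-u')=|u|^2-|u'|^2 .
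\end{equation}

At each uncontrollable pole $\lambda$ we choose a matrix germ $\Gamma_\lambda$ with $\kappa$ columns in $P_\lambda$. Write it as $\Gamma_\lambda=B_+U_\lambda+B_-U'_\lambda$ with meromorphic coefficients. We require that:
\begin{itemize}
\item $[R(\lambda)\ \ \Gamma_\lambda(\lambda)]$ has full row rank and $\det U_\lambda\not\equiv0$;
\item if $\lambda\in j\R$, then $\Theta_\lambda:=U'_\lambda U_\lambda^{-1}$ has norm at most $1$ on $j\R$ near $\lambda$.
\end{itemize}
We use the notation $\Theta_\lambda=U'_\lambda U_\lambda^{-1}$ at the other poles too.

If $\lambda\notin j\R$, then $P_\lambda+\cR_\lambda=\cO_\lambda^g$, so by \eqref{geom} some $\kappa$ elements of $P_\lambda$ give the rank condition. Adding $c(\xi-\lambda)^kB_+$, with $k$ large and $c\in\R$ generic, makes $\det U_\lambda\not\equiv0$.

If $\lambda\in j\R$, then $G_\lambda+\cR_\lambda=\cO_\lambda^g$. From \eqref{table} keep the generators $e_i$ with $i\in\Ev_+$ and the generators $f^+$, expressed in the original coordinates. There are $\kappa$ of them by \eqref{count}. Each discarded generator either vanishes at $\lambda$, or is a column of the normalized $-\Pi$ and so lies in $\cR_\lambda$. This gives the rank condition. The generators kept are independent and have nonnegative Gram matrix. By \eqref{qB}, $U_\lambda^*U_\lambda\ge(U'_\lambda)^*U'_\lambda$ on $j\R$ near $\lambda$. Hence $\det U_\lambda\not\equiv0$ and $\|\Theta_\lambda\|\le1$. In particular, $\Theta_\lambda$ is holomorphic at $\lambda$.

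These choices can be made compatible with conjugation; at $\lambda=0$ use Step 5 of Lemma \ref{local}. Let $\pi$ be the monic polynomial with simple roots at the uncontrollable poles, and let $N$ be large. Hermite interpolation gives a real rational $\widehat\Theta$, with no finite poles other than roots of $\pi$, such that $\widehat\Theta-\Theta_\lambda=O((\xi-\lambda)^{2N})$ at each root $\lambda$. It has no imaginary poles, and for large $c$ and $N'$,
\[
\|\widehat\Theta(j\omega)\|\le1+c\,|\pi(j\omega)|^{2N}(1+\omega^2)^{N'}\qquad(\omega\in\R).
\]
Near the imaginary roots of $\pi$ this follows from $\|\Theta_\lambda\|\le1$, and elsewhere from polynomial growth. Therefore
\[
\Theta=\widehat\Theta\big/\big(1+c\,(\pi^\sim\pi)^N(1-\xi^2)^{N'}\big)
\]
has norm at most $1$ on $j\R$. The order of $\Theta-\Theta_\lambda$ at $\lambda$ is at least $N$ minus the pole order of $\Theta_\lambda$. So for large $N$ the matrix
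\begin{equation}\label{match}
(B_++B_-\Theta)U_\lambda=\Gamma_\lambda+B_-(\Theta-\Theta_\lambda)U_\lambda
\end{equation}
is holomorphic at each uncontrollable pole $\lambda$, with value $\Gamma_\lambda(\lambda)$.

Let $Z$ be a real left prime matrix with $g-\kappa$ rows and $Z(B_++B_-\Theta)=0$. Put $\B^c=\ker(ZR)(\der)$, which contains $\B$. At an uncontrollable pole, \eqref{match} gives $Z(\lambda)\Gamma_\lambda(\lambda)=0$, so the rank condition shows that $(ZR)(\lambda)$ has full row rank. At all other points $R(\lambda)$ is surjective. Thus $ZR$ is left prime and $\B^c$ is controllable.

For almost all $\omega$, each $v\in\ker(ZR)(j\omega)$ satisfies $Rv=(B_++B_-\Theta)u$ for some $u$. Then
\[
v^*\Sigma v\ge q_\omega(Rv)=|u|^2-|\Theta u|^2\ge0 ,
\]
so $\B^c$ is $\Sigma$-dissipative by Proposition \ref{known}(1).
\end{proof}

\section{Concluding remarks}

For a constant nonsingular supply rate and quadratic storage functions of arbitrary sign, the three notions of dissipativity in \cite{SBA} are related as follows. A storage function with hidden variables exists exactly when the controllable part is dissipative. The polynomial $\chi$ then lists the hidden poles that cannot be avoided, and an observable storage function exists exactly when $\chi=1$. A controllable dissipative superbehavior exists exactly when \eqref{geom} holds in addition. We have not addressed nonnegativity of the storage function, for which see \cite{Hug,HB}.

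\end{document}
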